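# Finite-Sample Post-Estimation Adjustments for Pricing with Many Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albert, Biggs, Chen and Wang showed that a closed-form adjustment improves on predict-then-optimize (PTO) by an amount of order $n^{-2}$ as the sample size $n$ grows, provided only one parameter is unknown. We give a closed-form adjustment for pricing $k$ products under linear demand when every intercept, own-price effect and cross-price effect is unknown. For a well-conditioned Gaussian experiment with known covariance, it strictly beats PTO throughout an unbounded parameter set once $n$ exceeds a constant multiple of $k$. No decision rule can uniformly raise the leading constant of its gain. On well-conditioned markets it removes a fraction of order $k/n$ of PTO's regret, and this order is also optimal. The gain is therefore first order when $k$ is proportional to $n$. For one product and a class of demand curves that includes the log-linear model, we construct an adjustment that beats PTO at every sample size and has a strictly larger limiting gain than the earlier rule.

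## 1 Introduction

A decision-maker who follows predict-then-optimize (PTO) fits a model and then acts as though the fitted parameters were exact. Albert et al. [1] showed that a small correction between the two steps can raise the expected reward. Let $R_\theta(y)$ be the reward from acting on the estimate $y$ of a scalar $\theta$, and suppose $R_\theta'''(\theta)/R_\theta''(\theta)=C/\theta$. Their plug-in rule multiplies an estimate $\hat\theta$ of variance $\sigma^2/n$ by $1+(2-C)\hat\sigma^2/(2n\hat\theta^2)$. Their main result is that $n^2$ times its gain over PTO converges to

$$|R_\theta''(\theta)|\,\frac{(2-C)^2\sigma^4}{8\theta^2}.\tag{1}$$

This result has three limitations. It concerns one parameter, and the extended version [2] reports that the plug-in approach loses its universal guarantee when there are several. It is a limit at a fixed $\theta$, whereas the motivating applications have little data. Finally, the rule is shown to be best only within a family indexed by one constant.

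Consider a firm that tests $n$ price vectors for $k$ products and observes demands $u-B(p_t-\bar p)+\epsilon_t$, where $\bar p$ is the average test price. The vector $u$ and the matrix $B$ are unknown. Let $c$ be the vector of unit costs, let $h=(\bar p-c)/2$, and measure the final prices $p$ from $(\bar p+c)/2$. Up to a term free of $p$, the profit is

$$F(p,\theta)=a^\top p-\tfrac12p^\top Sp,\qquad \theta=(a,S),\tag{2}$$

with $a=u+(B-B^\top)h$ and $S=B+B^\top$. The optimal price is $p(\theta)=S^{-1}a$, so PTO inverts a matrix whose entries are all noisy.

Our rule subtracts from the PTO price roughly four times its estimated bias. The contributions are as follows: 1) An identity shows that the limiting gain of this rule is a sum of squares, for any number of products and any error covariance. 2) We prove a finite-sample lower bound on the gain, uniform in $\theta$, with relative error $O(\sqrt{k/n})$. 3) We prove that the leading constant is optimal among all decision rules, and that the best uniform relative reduction in regret is of order $k/n$. 4) In the one-parameter setting of [1], we obtain dominance at every $n$ together with a limit larger than (1).

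### 1.1 Related Work

The closest work is [1, 2]. For several parameters, [2] proposes a bootstrap that asymptotically recovers an oracle adjustment. He et al. [9] study Bayesian adjustments for rollout decisions. Lam and Wang [12] show that, in fixed dimension and without side information, a broad class of perturbations of empirical optimization gains only at second order. Our first-order gain arises because the dimension grows, as it does in portfolio shrinkage [11] and data pooling [8]. The multiplier four appears in Fuller's modified limited-information estimator [5], and for one product our rule agrees to order $1/n$ with his estimator of a ratio. The identity for symmetric matrices with arbitrary error covariance is, to our knowledge, new. Etter and Ying [4] shift the inverse of a noisy positive definite matrix. Their optimal shift depends on the true matrix and is approximated by a bootstrap, whereas our guarantee concerns the rule actually computed from the data. Our proofs use Stein's identity [16]; see [10] for unbiased evaluation of optimized decisions. The upper bounds draw on the van Trees method [7] and on the theory of second-order optimality [6, 13, 14], with test functions modeled on the extremal sequence for Hardy's inequality. The boundary correction in Theorem 2 is inspired by Shao and Strawderman's improvement of the truncated normal mean [15], and its logarithmic term comes from the classical logarithmic refinement of Hardy's inequality.

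## 2 A Framework for Finite-Sample Adjustment

We seek a rule whose expected profit exceeds that of PTO at a given $n$, simultaneously for all $\theta$. Proofs are in the Appendix.

### 2.1 Setup and Assumptions

The reward is (2), with $p\in\mathbb R^k$. The parameter set is $\Theta=\{(a,S):S\succeq I\}$. Any known positive lower bound on $S$ reduces to this one by rescaling the reward. For $\bar s>1$, let $\Theta(\bar s)$ be the part of $\Theta$ on which $S\preceq\bar sI$. We write $|x|_M^2=x^\top Mx$, and $\|\cdot\|$ is the operator norm.

As in [2], the estimate is truncated before it is inverted. The PTO price is $\hat p=\hat S_+^{-1}\hat a$, where $\hat S_+$ is $\hat S$ with its eigenvalues below $1/2$ raised to $1/2$. A *rule* $\delta$ is any measurable, possibly randomized, function of $\hat\theta=(\hat a,\hat S)$. Its gain and the regret of PTO are

$$\Delta_n(\delta,\theta)=\mathbb E[F(\delta,\theta)-F(\hat p,\theta)],\qquad \mathrm{Reg}_n(\theta)=\tfrac12\mathbb E|\hat p-p(\theta)|_S^2 .$$

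**Assumption 1** *The estimator is $\hat\theta=\theta+\xi/\sqrt n$, where $\xi$ is centered Gaussian with known covariance $\Sigma$.*

A GOE matrix is symmetric, with independent centered Gaussian entries of variance 2 on the diagonal and 1 above it. Given $\Lambda\succeq0$, let $\Sigma_0$ be the covariance of a pair $(\alpha,N)$, where $N$ is GOE and $\alpha\sim\mathcal N(0,\Lambda)$ is independent of $N$.

**Assumption 2** *For some $\Lambda\succeq0$ and $0<\underline v\le\bar v$, we have $\underline v\Sigma_0\preceq\Sigma\preceq\bar v\Sigma_0$.*

In the pricing experiment, independent errors of variance $1/2$ in the entries of $(u,B)$ produce $\Sigma_0$ with $\Lambda=(\frac12+|h|^2)I-hh^\top$. Least squares with i.i.d. Gaussian noise of known covariance therefore satisfies both assumptions. The constants $\underline v,\bar v$ depend only on the extreme eigenvalues of the noise covariance and of the sample covariance of the test prices. The remaining data add nothing in the worst case: after regression on $\hat\theta$, the estimate of $B-B^\top$ is independent of $\hat\theta$, and fixing its mean makes it pure randomization.

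The choice $\Lambda=0$ describes a known intercept, as in [1]. In that case we remove from $\Theta$ the points with $a=0$, where PTO has no regret.

Let $\xi_1=(\alpha_1,N_1)$ and $\xi_2=(\alpha_2,N_2)$ be independent $\mathcal N(0,\Sigma)$ directions, and let $\langle\cdot\rangle$ denote the average over them. Write $\partial_i$ for the derivative in $\theta$ along $\xi_i$, and put $p_1=\partial_1p$, $p_{12}=\partial_1\partial_2p$, and so on. Define

$$b(\theta)=\tfrac12\langle p_{11}\rangle=-S^{-1}\big\langle N_1S^{-1}(\alpha_1-N_1p)\big\rangle,\qquad W(\theta)=2\big\langle|p_{12}|_S^2\big\rangle .\tag{3}$$

The vector $b/n$ is the leading bias of the PTO price. It is linear in $\Sigma$ and requires no simulation. We also put $\Gamma=\Lambda+|p|^2I+pp^\top$.

### 2.2 A Benchmark for All Decision Rules

We first bound the gain that any rule can deliver uniformly in $\theta$.

**Proposition 1 (Benchmark)** *Suppose Assumptions 1 and 2 hold.*

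*(a) For fixed $k$ and $\Sigma$,*
$$\limsup_{n\to\infty}\ \sup_\delta\ \inf_{\theta\in\Theta}\frac{n^2\Delta_n(\delta,\theta)}{W(\theta)}\le1 .$$

*(b) There is $K=K(\underline v,\bar v,\bar s)$ such that, for all $k$ and all $n\ge Kk$,*
$$\sup_\delta\ \inf_{\theta\in\Theta(\bar s)}\frac{\Delta_n(\delta,\theta)}{\mathrm{Reg}_n(\theta)}\le\frac{Kk}{n}.$$

These bounds apply to bootstrap, Bayesian, robust and end-to-end methods alike.

### 2.3 Data-Driven Adjustments

**Many products.** Our adjusted price is

$$\tilde p=\hat p-\frac{\kappa_n}{n}\,\chi(\hat S)\,b(\hat\theta),\qquad \kappa_n=\frac{4}{1+12\bar v(k+1)/n},\tag{4}$$

where $\chi(S)=\min\{1,(4\lambda_{\min}(S)-2)_+\}$. The correction is zero when $\lambda_{\min}(\hat S)\le1/2$. It can be implemented by shifting $\hat a$ and calling the original optimizer.

**Theorem 1 (Finite-sample Plug-in Adjustment)** *Suppose Assumptions 1 and 2 hold. There is $K=K(\underline v,\bar v)$ such that, for every $k$, every $n>Kk$ and every $\theta\in\Theta$,*

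$$\Delta_n(\tilde p,\theta)\ \ge\ \Big(1-\sqrt{Kk/n}\Big)\frac{W(\theta)}{n^2},\qquad W(\theta)\ \ge\ 4\underline v^2\operatorname{tr}(S^{-1})\operatorname{tr}(S^{-2}\Gamma)>0 .\tag{5}$$

No bound on $a$, on $\|S\|$ or on the condition number of $S$ is required. Least squares itself needs $n\ge k+1$, so the sample size requirement is minimal up to a constant factor. Theorem 1 matches both parts of the benchmark.

**Corollary 1 (Optimality)** *Suppose Assumptions 1 and 2 hold. The max-min ratio in Proposition 1(a) converges to 1, and rule (4) attains this limit. Moreover, there is $K=K(\underline v,\bar v,\bar s)$ such that, for all $k$ and all $n\ge Kk$,*

$$\frac{k}{Kn}\ \le\ \inf_{\Theta(\bar s)}\frac{\Delta_n(\tilde p,\theta)}{\mathrm{Reg}_n(\theta)}\ \le\ \sup_\delta\inf_{\Theta(\bar s)}\frac{\Delta_n(\delta,\theta)}{\mathrm{Reg}_n(\theta)}\ \le\ \frac{Kk}{n}.$$

If $n/k$ is held at a sufficiently large constant, the adjustment removes a fixed share of PTO's regret however large $n$ becomes. The rule does not use $\bar s$.

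For fixed $k$, the limiting gain requires only moment conditions of the kind used in [1, 2]. The covariance may then be arbitrary and estimated.

**Proposition 2 (General Estimators)** *Fix $k$, $\theta\in\Theta$ and any $\Sigma\succeq0$. Suppose $\hat\theta-\theta$ has mean $o(1/n)$ and second moment matrix $\Sigma/n+o(1/n)$. Suppose $\hat\theta-\theta$ and $\hat\Sigma-\Sigma$ have $j$-th absolute moments $O(n^{-j/2})$ for all $j$, and $\mathbb E[(\hat\theta-\theta)\otimes(\hat\Sigma-\Sigma)]=o(1/n)$. If (4) is computed with $\hat\Sigma$ and any constants $\kappa_n\to\kappa$, then*

$$\lim_{n\to\infty}n^2\Delta_n(\tilde p,\theta)=\frac{\kappa(4-\kappa)}{2}|b|_S^2+\frac\kappa4W .$$

The limit is nonnegative for every $\kappa\in[0,4]$ and equals $W$ at $\kappa=4$.

**One product with nonlinear demand.** We now return to a scalar $\theta\ge\theta_0>0$. We observe $X\sim\mathcal N(\theta,s^2)$ with $s=\sigma/\sqrt n$ known, and PTO uses $\max\{X,\theta_0\}$.

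**Assumption 3** *The reward is $R_\theta(y)=f(\theta)r(\theta/y)$ with $f>0$. The function $r$ is smooth on $(0,\infty)$, $r'$ vanishes exactly at 1, and $r''(1)<0$. Both $|r'(u)|$ and $|r''(u)|$ are bounded by a polynomial in $u+1/u$. The constant $C=-6-r'''(1)/r''(1)$ is less than 2.*

This $C$ is the constant in (1). Linear demand has $r(u)=2u-u^2$ and $C=-6$. Log-linear demand has $r(u)=ue^{-u}$ and $C=-4$.

In this setting the rule of [1] fails to dominate PTO at every $n$. At $\theta=\theta_0$ the truncated estimate is never too small, so enlarging it always loses revenue. By continuity the expected loss persists slightly above $\theta_0$. To repair this, put $t=(X-\theta_0)/s$ and $\kappa=\min\{(2-C)/2,\ \tau\theta_0/s\}$, and use

$$\tilde\theta=\begin{cases}\theta_0+A_1\tau s,&t\le0,\\[2pt] X-A_2\tau st,&0<t\le1,\\[2pt] X+\dfrac{s^2}{X}\Big(\kappa+\dfrac{\tau}{\log(X/\theta_0)}\Big),&t>1.\end{cases}\tag{6}$$

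**Theorem 2 (Dominance at Every Sample Size)** *Suppose Assumption 3 holds. There are $A_1,A_2>0$ and $\tau\in(0,1)$, depending only on $r$ and $\theta_0/\sigma$, such that (6) has strictly higher expected reward than PTO for every $n\ge1$ and every $\theta\ge\theta_0$. For $\theta>\theta_0$, the gain multiplied by $n^2$ converges to*

$$|R_\theta''(\theta)|\,\frac{\sigma^4}{\theta^2}\left[\frac{(2-C)^2}{8}+\frac{\tau(2-\tau)}{2\log^2(\theta/\theta_0)}\right],\tag{7}$$

*which is strictly larger than (1).*

## 3 Worked Examples

**Setup.** We evaluate (3) exactly in three pricing problems. No simulation is involved.

**Results.**

1. **A known intercept recovers the earlier gain.** For demand $a-\vartheta p$ and a slope estimate of variance $\sigma^2/n$, we get $b=p\sigma^2/\vartheta^2$ and $W=4a^2\sigma^4/\vartheta^5$. This is (1) with $C=-6$.
2. **An unknown intercept still permits a uniform gain.** For $k=1$, let $V(p)$ be the variance of $\alpha_1-N_1p$. Then $b=V'/(2S^2)$ and $W=(V'^2+2VV'')/S^3$, which is positive for every $\Sigma\succ0$.
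3. **The relative gain grows with the number of products.** For $\Sigma=v\Sigma_0$ and $S=\lambda I$, formula (11) below gives $W=4v^2\lambda^{-3}[(k+1)\operatorname{tr}\Gamma+(k+3)|p|^2]$. Also $n\,\mathrm{Reg}_n\to v\operatorname{tr}\Gamma/(2\lambda)$. To leading order in $1/n$, the share of regret removed is at least $8v(k+1)/(\lambda^2n)$.

**Scope.** The finite-sample results assume Gaussian errors with known covariance, and we have not computed numerical values for $K$, $A_1$, $A_2$ or $\tau$. Optimality refers to the worst-case ratios in Proposition 1. Another rule may do better at particular parameter values.

## References

[1] M. Albert, M. Biggs, N. Chen, and G. Wang. Post-estimation adjustments in data-driven decision-making with applications in pricing. *NeurIPS Workshop ML×OR*, 2025.

[2] M. Albert, M. Biggs, N. Chen, and G. Wang. Extended version of [1]. arXiv:2507.20501, 2025.

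[3] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[4] P. A. Etter and L. Ying. Operator shifting for noisy elliptic systems. arXiv:2010.09656, 2020.

[5] W. A. Fuller. Some properties of a modification of the limited information estimator. *Econometrica*, 45(4), 1977.

[6] J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Annals of Statistics*, 9(6), 1981.

[7] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[8] V. Gupta and N. Kallus. Data pooling in stochastic optimization. *Management Science*, 68(3), 2022.

[9] G. He, D. Yang, and W. Zhang. Post-experiment decisions: The dual adjustments for rollout and downstream optimizations. arXiv:2603.10511, 2026.

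[10] S. Ito, A. Yabe, and R. Fujimaki. Unbiased objective estimation in predictive optimization. In *International Conference on Machine Learning*, 2018.

[11] R. Kan and G. Zhou. Optimal portfolio choice with parameter uncertainty. *Journal of Financial and Quantitative Analysis*, 42(3), 2007.

[12] H. Lam and T. Wang. Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. arXiv:2608.04312, 2026.

[13] Z. M. Landsman and B. Ya. Levit. Second-order asymptotic minimax estimation in the presence of a nuisance parameter. *Problems of Information Transmission*, 26(3), 1990.

[14] B. Ya. Levit. Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory of Probability and Its Applications*, 30(2), 1986.

[15] P. Y.-S. Shao and W. E. Strawderman. Improving on the MLE of a positive normal mean. *Statistica Sinica*, 6, 1996.

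[16] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9(6), 1981.

## Appendix: Proofs

In A.1–A.4, write $G=S^{-1}$ and $e((\alpha,N),q)=\alpha-Nq$. Put $T^2=\langle|p_{12}|_S^2\rangle=W/2$ and $P^2=\langle|p_1|^2\rangle$. The constant $K$ may change from line to line. It depends only on $\underline v$ and $\bar v$, and also on $\bar s$ in statements about $\Theta(\bar s)$.

### A.1 Preliminary results

**Lemma 1 (Sum of Squares)** *For any $\Sigma\succeq0$ and $S\succ0$,*

$$S\,\partial_1b=-N_1b-\langle N_2p_{12}\rangle_2,\qquad \langle p_1^\top S\,\partial_1b\rangle=|b|_S^2+\tfrac12T^2,\tag{8}$$

*where $\langle\cdot\rangle_2$ averages over $\xi_2$ only.*

*Proof.* Differentiating $Sp=a$ gives

$$Sp_1=\alpha_1-N_1p,\qquad Sp_{12}=-N_1p_2-N_2p_1,\qquad Sp_{122}=-N_1p_{22}-2N_2p_{12}.$$

The second equation gives $Sb=-\langle N_1p_1\rangle$, as in (3). Averaging the third over $\xi_2$ gives the first claim. Hence

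$$\langle p_1^\top S\,\partial_1b\rangle=-\langle N_1p_1\rangle^\top b-\langle(N_2p_1)^\top p_{12}\rangle .$$

The first term is $|b|_S^2$. Since $\xi_1$ and $\xi_2$ are exchangeable, the second is $-\frac12\langle(N_2p_1+N_1p_2)^\top p_{12}\rangle=\frac12T^2$. ∎

A GOE matrix satisfies $\mathbb E[NMN]=M+(\operatorname{tr}M)I$ and $\mathbb E[\operatorname{tr}(NM)N]=2M$ for symmetric $M$. Assumption 2 therefore gives, for $M\succeq0$,

$$\langle|N_1x|^2\rangle\le\bar v(k+1)|x|^2,\qquad \langle|N_1x|_M^2\rangle\le2\bar v\operatorname{tr}M\,|x|^2,\qquad \langle(x^\top N_1x)^2\rangle\le2\bar v|x|^4 .\tag{9}$$

It also shows that the covariance of $e(\xi,p)$ lies between $\underline v\Gamma$ and $\bar v\Gamma$.

**Lemma 2** *Suppose Assumptions 1 and 2 hold, $\theta\in\Theta$ and $n\ge Kk$. Put $H=\hat S-S$, $\lambda=\lambda_{\min}(S)$ and $\mathcal B=\{\|H\|>\lambda/4\}$.*

*(a) $T^2\ge2\underline v^2\operatorname{tr}G\operatorname{tr}(G^2\Gamma)\ge P^2\operatorname{tr}G/K$.*

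*(b) $(\mathbb E\|H\|^8)^{1/8}\le K\sqrt{k/n}$ and $\Pr(\mathcal B)\le2e^{-n\lambda^2/K}$.*

*(c) On $\Theta(\bar s)$,*
$$\frac{\operatorname{tr}\Gamma}{Kn}\le\mathrm{Reg}_n(\theta)\le\frac{K\operatorname{tr}\Gamma}{n}.\tag{10}$$

*Proof.* (a) The quantity $|p_{12}|_S^2=|N_1p_2+N_2p_1|_G^2$ is a nonnegative quadratic form in each of $\xi_1,\xi_2$. So $T^2$ is at least $\underline v^2$ times its value under $\Sigma_0$.

Under $\Sigma_0$, we have $\langle|N_1p_2|_G^2\rangle=\operatorname{tr}[(G^3+(\operatorname{tr}G)G^2)\Gamma]$. In the cross term $\alpha_1$ and $\alpha_2$ average out. Averaging next over $N_2$ and then over $N_1$ gives

$$\langle p^\top N_2GN_1GN_2GN_1p\rangle=\big\langle p^\top\big(GN_1G+\operatorname{tr}(N_1G^2)I\big)GN_1p\big\rangle=3p^\top G^3p+\operatorname{tr}(G^2)\,p^\top Gp .$$

Thus, under $\Sigma_0$,

$$T^2=2\operatorname{tr}(G^3\Gamma)+2\operatorname{tr}G\operatorname{tr}(G^2\Gamma)+6p^\top G^3p+2\operatorname{tr}(G^2)\,p^\top Gp .\tag{11}$$

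All terms are nonnegative. Under $\Sigma$ we also have $P^2\le\bar v\operatorname{tr}(G^2\Gamma)$.

(b) The largest eigenvalue of a GOE matrix has mean at most $2\sqrt k$ [3]. Adding a suitable independent centered Gaussian matrix to $\sqrt nH$ yields $\sqrt{\bar v}$ times a GOE matrix. Jensen's inequality then gives $\mathbb E\lambda_{\max}(\pm\sqrt nH)\le2\sqrt{\bar vk}$. By Gaussian concentration and the last bound in (9),
$$\Pr\big(\sqrt n\|H\|>2\sqrt{\bar vk}+t\big)\le2e^{-t^2/(4\bar v)}.$$
Both claims follow, since $\lambda\ge1$.

(c) We have
$$\hat p-p=\hat S_+^{-1}\big[e(\xi,p)/\sqrt n-(\hat S_+-\hat S)p\big],\qquad \|\hat S_+-\hat S\|\le\|H\|1_{\mathcal B}.$$
The upper bound follows from $\|\hat S_+^{-1}\|\le2$, part (b) and $\operatorname{tr}\Gamma\ge k|p|^2$. Off $\mathcal B$, we have $|\hat p-p|\ge|e(\xi,p)|/(2\bar s\sqrt n)$. For large $K$, $\Pr(\mathcal B)\le1/12$. Since $\mathbb E|e|^4\le3(\mathbb E|e|^2)^2$, Cauchy–Schwarz shows that $\mathcal B$ carries at most half of $\mathbb E|e|^2$. This gives the lower bound. ∎

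### A.2 Proof of Proposition 1

**An averaged bound.** Let $\phi$ be bounded, Lipschitz and supported in $\{S\succeq I\}$, with $\int\phi^2\,\mathrm{Reg}_n<\infty$. We claim that every rule satisfies

$$\int\phi^2\Delta_n\,d\theta\le\frac12\int\mathbb E\Big|\phi\,(\hat S_+-\hat S)\hat p+\frac2n\,e(\Sigma\nabla\phi,\hat p)\Big|_G^2\,d\theta .\tag{12}$$

With $d=\delta-\hat p$, the realized gain is

$$d^\top\big[(\hat S_+-\hat S)\hat p+e(\theta-\hat\theta,\hat p)\big]-\tfrac12|d|_S^2 .$$

It is bounded above by PTO's realized regret, so we may change the order of integration. Substitute $\theta=x-\xi/\sqrt n$, and hold $x=\hat\theta$ and any randomization fixed. Then $d$ and $\hat p$ are constant, and Gaussian integration by parts in $\xi$ gives
$$\mathbb E[\phi^2(\theta)(\theta-x)]=\tfrac2n\mathbb E[\phi(\theta)\Sigma\nabla\phi(\theta)].$$
The weighted gain thus has the same mean as $\phi d^\top w-\frac12\phi^2|d|_S^2$, where $w$ is the vector in (12). This is at most $\frac12|w|_G^2$, which proves the claim.

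**Part (a).** Let $\phi$ be smooth with compact support in $\{S\succ I\}$. Uniformly on that support, $\hat p\to p$ and $n(\hat S_+-\hat S)\hat p\to0$ in mean square, by Lemma 2. So $n^2$ times the right side of (12) converges to
$$Q(\phi)=2\int\big|Dp[\Sigma\nabla\phi]\big|_S^2\,d\theta,$$
where $Dp$ is the derivative of $p(\theta)$. It suffices to make $Q(\phi)/\int W\phi^2$ arbitrarily close to 1. This ratio is unchanged by dilating $\phi$, because $p(t\theta)=p(\theta)$. We may therefore use any $\phi$ with compact support in $\{S\succ0\}$.

Choose a point $\theta_*$ at which $S\succeq0$ has a one-dimensional kernel that is not orthogonal to $a$. Near $\theta_*$, the smallest eigenvalue $\lambda$ and a unit eigenvector $z$ are smooth, and $\lambda$ can serve as a coordinate. The functions $\beta=(z^\top a)^2$ and $\omega=\nabla\lambda^\top\Sigma\nabla\lambda$ are positive there. We can write $p=y/\lambda$, where $y$ is smooth across $\lambda=0$ and $|y|_S^2=\beta\lambda+O(\lambda^2)$. Hence
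$$p_{12}=2y\,\partial_1\lambda\,\partial_2\lambda/\lambda^3+O(|\xi_1||\xi_2|\lambda^{-2}),\qquad W=8\beta\omega^2\lambda^{-5}+O(\lambda^{-9/2}).$$

Take a smooth bump $\psi$ at $\theta_*$ and a nonzero $\zeta\in C_c^\infty(1,2)$. For large $M$, put
$$f=\psi(\theta)\,\zeta\big(M^{-1}\log(1/\lambda)\big),\qquad \phi=\lambda^2f.$$
On the support, $e^{-2M}\le\lambda\le e^{-M}$ and $\nabla\phi=2\lambda f\nabla\lambda+O(\lambda/M)$. Therefore
$$Dp[\Sigma\nabla\phi]=-\big(2f\omega+O(1/M)\big)\,y/\lambda+O(1).$$
Both $2|Dp[\Sigma\nabla\phi]|_S^2$ and $W\phi^2$ thus equal $8\beta\omega^2f^2/\lambda+O(1/(M\lambda))$. The integral of the main term is at least a positive constant times $M$, and that of the error is $O(1)$. The ratio tends to 1.

**Part (b).** Let $\phi^2$ be the following probability density. The vector $a$ is $\mathcal N(0,\rho^2I)$. Independently, $S=\frac{\bar s+1}2I+\frac{\bar s-1}2Y$. The density of $Y$ is that of $\mathrm{GOE}/(10\sqrt k)$, multiplied by $\min\{1,(2-2\|Y\|)_+\}^2$ and normalized.

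The tail bound in Lemma 2(b) shows that the normalizing mass is at least $3/4$. The Gaussian factor for $Y$ has $O(k^2)$ coordinates with variance of order $1/k$, and the cutoff is 2-Lipschitz. Hence $\int|\nabla_S\phi|^2\le Kk^3$.

Let $\rho\to\infty$ with everything else fixed. Up to a term of bounded $L^2$ norm, the vector in (12) is

$$\Big[\phi\,(\hat S_+-\hat S)-\frac2n\Sigma_{SS}\nabla_S\phi\Big]\hat S_+^{-1}a ,$$

where $\Sigma_{SS}$ is the block of $\Sigma$ acting on the matrix component. Its operator norm is at most $K$. Integrating over $a$ first replaces the squared length of this vector by $\rho^2$ times a squared Frobenius norm. Since $G\preceq I$, Lemma 2(b) bounds the right side of (12) by

$$K\rho^2\big(ke^{-n/K}+k^3/n^2\big)+O(1)\le K\rho^2k^3/n^2+O(1).$$

By (10) and $\operatorname{tr}\Gamma\ge k|a|^2/\bar s^2$, we have $\int\phi^2\,\mathrm{Reg}_n\ge\rho^2k^2/(Kn)$. The infimum of $\Delta_n/\mathrm{Reg}_n$ is at most the ratio of the two averages. Letting $\rho\to\infty$ proves the claim. ∎

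### A.3 Proofs of Theorem 1 and Corollary 1

The bound on $W$ is Lemma 2(a). It is positive because $\Gamma\ne0$ on $\Theta$, and for the same reason $P>0$.

**Step 1: an exact formula for the gain.** Write $\tilde p=\hat p+g(\hat\theta)$, with $g=-\kappa b/n$ and $\kappa=\kappa_n\chi$. Wherever $g\neq0$ we have $\hat p=p(\hat\theta)$, so the realized gain is

$$-\tfrac12|g|_{\hat S}^2-n^{-1/2}\big[g^\top e(\xi,\hat p)-\tfrac12g^\top Ng\big],\qquad \xi=(\alpha,N).$$

The bracket is linear in $\xi$. Its coefficients are locally Lipschitz functions of $\hat\theta$, and they and their derivatives grow at most polynomially. Stein's identity, together with $\langle N_1p_1\rangle=-Sb$, gives $\Delta_n=\mathbb E\,U(\hat\theta)$, where

$$U=-\tfrac12|g|_S^2-\tfrac1n\big\{g^\top Sb+\langle p_1^\top S\,\partial_1g\rangle-\langle g^\top N_1\partial_1g\rangle\big\}.$$

The function $U$ vanishes outside $\{S\succeq I/2\}$. On that set, Lemma 1 gives $n^2U=U_0+U_1$ almost everywhere, with

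$$U_0=\Big(2\kappa-\frac{\kappa^2}2\Big)|b|_S^2+\frac\kappa2T^2+\frac{\kappa^2}n\langle b^\top N_1\partial_1b\rangle,\qquad U_1=\Big\langle\partial_1\kappa\,\Big(p_1^\top Sb+\frac\kappa nb^\top N_1b\Big)\Big\rangle .$$

**Step 2: pointwise bounds on $\{S\succeq I/2\}$.** Let $\gamma=4\bar v(k+1)/n$, so that $\kappa_n=4/(1+3\gamma)$. We may assume $\gamma\le1$. By (9), $\langle|GN_1x|_S^2\rangle\le n\gamma|x|_S^2$. The first identity in (8) and Cauchy–Schwarz give

$$-\langle b^\top N_1\partial_1b\rangle=\langle|GN_1b|_S^2\rangle+\big\langle(GN_2GN_1b)^\top Sp_{12}\big\rangle\le n\gamma\big(|b|_S^2+|b|_ST\big)\le\frac{n\gamma}2\big(3|b|_S^2+T^2\big).$$

Since $0\le\kappa\le\kappa_n$, the resulting coefficient of $|b|_S^2$ in $U_0$ is nonnegative. Thus

$$U_0\ge\tfrac\kappa2(1-\kappa\gamma)T^2\ge0,\qquad\text{and}\qquad U_0\ge(1-7\gamma)W\ \text{ where }\chi=1 .\tag{13}$$

Almost everywhere, $\partial_1\lambda_{\min}=z^\top N_1z$ for a unit eigenvector $z$. So (9) gives $\langle(\partial_1\kappa)^2\rangle\le K$. It also gives $|Sb|=|\langle N_1p_1\rangle|\le K\sqrt k\,P$, and $|b|\le2|Sb|$. Therefore

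$$|U_1|\le K\sqrt k\,P^2\,1\{1/2\le\lambda_{\min}(S)\le3/4\}.\tag{14}$$

**Step 3: comparison with the true parameter.** From now on, hats mark quantities evaluated at $\hat\theta$, and unmarked quantities are evaluated at $\theta$. On $\mathcal A=\{\hat S\succeq I/2\}$,

$$\hat p-p=n^{-1/2}(I-\hat GH)\,Ge(\xi,p),\qquad \hat p_1-p_1=-\hat GHp_1-\hat GN_1(\hat p-p).$$

The Gaussian vector $Ge(\xi,p)$ has mean squared length $P^2$, so its $L^8$ norm is at most $KP$. Let $D=\langle|\hat p_1-p_1|^2\rangle^{1/2}1_{\mathcal A}$. By (9), $D\le2\|H\|P+K\sqrt k\,|\hat p-p|1_{\mathcal A}$. Lemma 2(b) and Hölder's inequality now give

$$(\mathbb ED^4)^{1/4}\le K\sqrt{k/n}\;P .\tag{15}$$

Off $\mathcal B$ we have $\lambda_{\min}(\hat S)>3/4$ almost surely, so $\hat\chi=1$ and $\hat U_1=0$ there. On $\mathcal A$ we have $\hat P\le P+D$. Lemma 2(a) gives $P^2\le K\lambda T^2$. Hence (14), (15) and Cauchy–Schwarz yield

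$$\mathbb E\big[|\hat U_1|1_{\mathcal A}\big]\le K\sqrt k\,\lambda e^{-n\lambda^2/K}\,T^2\le K\sqrt{k/n}\;W .\tag{16}$$

Off $\mathcal B$ we also have $\hat G\succeq G/(1+\|H\|)$. Recall that $\hat T^2=\langle|N_1\hat p_2+N_2\hat p_1|_{\hat G}^2\rangle$. The triangle inequality, (9) and Lemma 2(a) give

$$\hat T\ge\frac{\big(T-K\sqrt{\operatorname{tr}G}\,D\big)_+}{\sqrt{1+\|H\|}}\ge T\big(1-\|H\|-KD/P\big)_+ .$$

Using $(1-x)_+^2\ge1-2x$, (15) and Lemma 2(b), we obtain

$$\mathbb E[\hat W1_{\mathcal B^c}]\ge\big(1-K\sqrt{k/n}\big)W .\tag{17}$$

Combining (13), (16) and (17), and enlarging $K$, proves (5). ∎

For Corollary 1, the first statement follows from (5) and Proposition 1(a). On $\Theta(\bar s)$, (5) gives $W\ge4\underline v^2\bar s^{-3}k\operatorname{tr}\Gamma$. Dividing the gain by the upper bound in (10) gives the lower bound $k/(Kn)$. The upper bound is Proposition 1(b). ∎

### A.4 Proof of Proposition 2

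Let $\hat b=\chi(\hat S)\,b(\hat\theta;\hat\Sigma)$. Then

$$n^2\Delta_n=\kappa_n\,n\,\mathbb E[\hat b^\top S(\hat p-p)]-\tfrac12\kappa_n^2\,\mathbb E|\hat b|_S^2 .$$

As functions of $(\hat\theta,\hat\Sigma)$, both integrands are polynomially bounded and smooth near $(\theta,\Sigma)$. The moment conditions give $\mathbb E|\hat b|_S^2\to|b|_S^2$.

Expand the first integrand to second order. The remainder has mean $O(n^{-3/2})$. The integrand vanishes whenever $\hat\theta=\theta$, so every Taylor term contains a factor $\hat\theta-\theta$. The linear term and the term mixed with $\hat\Sigma-\Sigma$ have mean $o(1/n)$. What remains gives

$$n\,\mathbb E[\hat b^\top S(\hat p-p)]\to|b|_S^2+\langle p_1^\top S\,\partial_1b\rangle=2|b|_S^2+W/4,$$

by Lemma 1. ∎

### A.5 Proof of Theorem 2

Let $m_0=\theta_0/\sigma$, and measure $X$, $\theta$ and $\theta_0$ in units of $s$. Then $s=1$ and $\theta_0\ge m_0$ for all $n$. Put $\mu=\theta-\theta_0$ and $\kappa_*=(2-C)/2$. We require $\tau$, $A_1\tau$ and $A_2\tau$ to be less than 1. The positive constants $c$ and $K$, and those implicit in $O(\cdot)$, depend only on $r$ and $m_0$.

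Define the normalized loss $\ell(y)=\theta^2[r(1)-r(\theta/y)]/|r''(1)|$. With $u=\theta/y$,

$$\frac{\ell'(y)}{y-\theta}=\frac{u^3r'(u)}{(1-u)|r''(1)|},\qquad \ell''(y)=-\frac{u^4r''(u)+2u^3r'(u)}{|r''(1)|}.$$

For $y\ge m_0$ we have $u+1/u\le2+|y-\theta|/m_0$. So $|\ell'|$ and $|\ell''|$ are at most $K(1+|y-\theta|)^K$, and $\ell'(y)/(y-\theta)$ lies between positive constants on each bounded range of $|y-\theta|$. Also $\ell''(\theta)=1$, $\ell'''(\theta)=C/\theta$, and $\ell^{(j)}=O(\theta^{2-j})$ for $j=3,4$ on $|y-\theta|\le3\theta/4$.

Let $I_1,I_2,I_3$ be the expected reductions in $\ell$ on the three events in (6).

**The event $t>1$.** The shift is $g(x)=\kappa/x+\tau/(x\log(x/\theta_0))$. It lies in $[0,2\tau]$, because $\kappa\le\tau\theta_0$ and $x\log(x/\theta_0)\ge x-\theta_0$. Hence $I_3\ge-K\tau$ for all $\mu$.

For large $\mu$, put $m=\kappa/\theta^2+\tau/\mu^2$ and $Z=X-\theta$. On $|Z|\le\mu/2$,
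$$|g^{(j)}(X)|\le K(\kappa\theta^{-1-j}+\tau\mu^{-1-j}),\qquad j=0,1,2.$$
Taylor's theorem gives there

$$\ell(X)-\ell(X+g(X))=-Zg(\theta)-Z^2\Big(g'(\theta)+\frac{Cg(\theta)}{2\theta}\Big)-\frac{g(\theta)^2}2+O\Big((1+|Z|^3)\frac m\mu\Big).$$

The region $|Z|>\mu/2$ contributes $O(\tau e^{-\mu})$. With $L=\log(\theta/\theta_0)$, we obtain

$$I_3=\frac1{\theta^2}\Big[\kappa_*\kappa-\frac{\kappa^2}2+\frac{\tau(\kappa_*-\kappa)}L+\frac{\tau(2-\tau)}{2L^2}\Big]+O(m/\mu).\tag{18}$$

The main term is at least $\kappa_*\kappa/(2\theta^2)+\tau/(2\theta^2L^2)$. If $\theta\le2\theta_0$, then $\theta L\le2\mu$. Otherwise $\theta\le2\mu$, and we use $\kappa\ge c\tau$. In both cases the main term is at least $cm$. So $I_3\ge c\tau/\mu^2$ for all $\mu\ge\mu_0$, where $\mu_0$ depends only on $r$ and $m_0$.

**The event $0<t\le1$.** The Gaussian tail gives $|I_2|\le KA_2\tau e^{-\mu}$. With $\varphi$ the standard normal density,

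$$I_2=A_2\tau\int_0^1t\,\ell'(\theta_0+t)\,\varphi(t-\mu)\,dt+O(A_2^2\tau^2).$$

For $\mu\le1$, the factor $\ell'(\theta_0+t)$ is at least $c(t-\mu)$ when $t\ge\mu$, and at least $-K\mu$ otherwise. Hence there is $\mu_1\in(0,1)$, depending only on $r$ and $m_0$, such that $I_2\ge cA_2\tau-KA_2^2\tau^2$ for $\mu\le\mu_1$.

**The event $t\le0$.** Here $I_1=\Pr(Z\le-\mu)\,[\ell(\theta_0)-\ell(\theta_0+A_1\tau)]$. This is $O(e^{-\mu})$, and it is nonnegative for $\mu\ge1$. For each $\mu_2$ there is $c_2=c_2(r,m_0,\mu_2)>0$ such that $I_1\ge c_2A_1\tau\mu-KA_1^2\tau^2$ on $[0,\mu_2]$.

**Choice of constants.** We choose them in the following order.

1. Take $A_2$ with $cA_2>K$.
2. Take $\mu_2\ge\max\{1,\mu_0\}$ such that $c/\mu^2>KA_2e^{-\mu}$ for all $\mu\ge\mu_2$.
3. Take $A_1$ with $c_2A_1\mu_1>K(A_2+1)$.

The second choice makes $I_1+I_2+I_3$ positive on $[\mu_2,\infty)$. On $[0,\mu_1]$ and $[\mu_1,\mu_2]$, the first and third choices respectively bound the sum below by a fixed positive multiple of $\tau$, less $K(A_1^2+A_2^2)\tau^2$. A sufficiently small $\tau$ makes it positive for all $\mu\ge0$ and all $n$.

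Finally, fix $\theta>\theta_0$ in the original units and let $n\to\infty$. Then $\mu$ grows like $\sqrt n$, $\kappa=\kappa_*$ eventually, and $I_1,I_2$ are $O(e^{-\mu})$. The gain equals $|R_\theta''(\theta)|\,s^2(I_1+I_2+I_3)$, so (18) gives (7). ∎
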